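# Sharp Thresholds for Exact and Stable Recovery via Differential ℓ1-Minimization with Independent Measurement Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a sequence of $K$ vectors in $\mathbb R^p$ with $S$-sparse increments, from $n$ measurements per frame, by minimizing the $\ell_1$-norm of the increments. When one matrix is reused, $n\asymp S\log(ep/S)$ is known to give exact recovery. We determine what happens when each frame has an independent Gaussian matrix. The number of measurements needed to recover all such sequences then grows with $K$ until it reaches order $\sqrt{pS}$. For long sequences that end in a fully measured frame, there is a sharp threshold at
$$n=\pi\sqrt{2pS/3}.$$
Below it, the program fails on a sequence that frame-by-frame decoding recovers from far fewer measurements. Above it, every sequence is recovered, with a noise bound that does not deteriorate with $K$. An individual sequence with *flicker density* $\varphi>0$, a measure of how quickly its changes are reversed, has the sharp threshold $\pi\sqrt{2\varphi pS/3}$. Sequences without reversals need only $O(S\log^2(ep/S)+\log K)$ measurements per frame.

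## 1 Introduction

Compressive sensing (CS) recovers an $S$-sparse vector stably from about $S\log(ep/S)$ random measurements [2]. For a single Gaussian matrix, the point at which a convex program starts to succeed is known precisely [3]. Dynamic CS seeks comparable guarantees for signals that change over time [4]. One of its standard decoders minimizes the $\ell_1$-norm of the temporal differences. In applications such as dynamic MRI, it is used with measurements that change from frame to frame [5].

Ba, Babadi, Purdon and Brown [1] proved that this decoder is exact when the matrices are nested and constant from the second frame on. They left two questions unresolved. Their noise bound is implicit, since earlier errors appear on its right-hand side. Also, their two-frame simulations with independent matrices showed behavior that their theory does not predict. These questions are linked, because no decoder is stable uniformly in time if the matrix never changes (Section 4). Later time-uniform bounds use extra assumptions, such as sparse frames with slowly changing supports [6] or contracting dynamics [7].

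We address both questions for the programs of [1] with a common sparsity level $S$. We find the worst-case number of measurements for every horizon, up to constants and an additive $\log K$. For long horizons we find the exact constant, both in the worst case and for individual sequences. Stability holds all the way down to the threshold for exact recovery.

The closest earlier result is due to Cai and Xu [8]. It concerns a scalar signal of length $N$ with $s$ jumps, measured by one dense Gaussian matrix. They show that total variation minimization needs between order $\sqrt{sN}$ and order $\sqrt{sN}\log N$ measurements, with alternating jumps as the hard case. Genzel, März and Seidel [9] show that separated jumps are much easier. Our hard example follows the idea of [8]. Those theorems do not apply here, because our aggregate matrix is block diagonal, and they do not identify a constant.

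Several of our tools have precedents. Block versions of Gordon's comparison [10] appear in [11, 12]. The inequality in [12] loses a factor $2^K$, and we use a frame-by-frame replacement whose loss is additive. Reciprocal distances between opposite jumps, and interpolated sign vectors, are used in total variation denoising [13, 14]. Our constant comes from the energy of the taut string. For Brownian motion, this energy was studied by Lifshits and Setterqvist [15] and computed by Lifshits and Podchishchailov [16]. We prove the discrete form that we need.

Section 2 sets up the problem, and Section 3 contains the results and their proofs. Section 4 gives examples, and Section 5 concludes.

## 2 Problem Formulation and Notation

We write $\|\cdot\|$ for the Euclidean norm and $C,c$ for positive absolute constants. For sequences, $\Delta x_k=x_k-x_{k-1}$ and $\nabla u_k=u_k-u_{k+1}$. Throughout, $1\le S\le p/2$ and $\bar x_0=x_0=0$. By translation, any known initial frame would do.

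We observe $y_k=A_k\bar x_k+e_k$ with $\|e_k\|\le\epsilon_k$, for $k=1,\dots,K$. The matrices $A_k\in\mathbb R^{n\times p}$ are independent, with independent $N(0,1/n)$ entries. We consider two settings.

- In the **open** setting, nothing else is known, and we put $\bar K=K$.
- In the **anchored** setting, a closing frame $x_{K+1}=\bar x_{K+1}$ is known, and we put $\bar K=K+1$. This is the problem of [1] with the last frame measured completely.

Let $\Sigma_S$ be the set of sequences whose $\bar K$ increments are all $S$-sparse. The weights in [1] are then equal, and the programs read
$$\min_x\ \sum_{k=1}^{\bar K}\|\Delta x_k\|_1\quad\text{s.t.}\quad y_k=A_kx_k,\quad k\le K,\tag{P1}$$
$$\min_x\ \sum_{k=1}^{\bar K}\|\Delta x_k\|_1\quad\text{s.t.}\quad \|y_k-A_kx_k\|\le\epsilon_k,\quad k\le K.\tag{P2}$$
We say that (P1) *recovers* $\bar x$ if $\bar x$ is its unique minimizer for noiseless data, and that it *fails* otherwise. We say that $\bar x$ is recovered *$\Gamma$-stably* if, for all $(\epsilon_k)$ and all admissible noise, every solution $x^*$ of (P2) satisfies
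$$\sum_{k=1}^K\|x_k^*-\bar x_k\|\le\Gamma\sum_{k=1}^K\epsilon_k .$$
This implies recovery by (P1).

**Descent cones.** An error sequence $h=(h_k)_{k=1}^K$ is extended by $h_0=0$, and by $h_{K+1}=0$ in the anchored setting. Put $\mathrm{TV}(h)=\sum_{k\le\bar K}\|\Delta h_k\|_1$. Let $\sigma_{kj}=\operatorname{sgn}(\Delta\bar x_{kj})$, and call $k$ a *jump* of coordinate $j$ if $\sigma_{kj}\ne0$. Define
$$D_\sigma(h)=\sum_{\sigma_{kj}\ne0}\sigma_{kj}\Delta h_{kj}+\sum_{\sigma_{kj}=0}|\Delta h_{kj}|,\qquad \mathcal C_\sigma=\{h:D_\sigma(h)\le0\}.$$
Passing from $\bar x$ to $\bar x+h$ changes the objective by at least $D_\sigma(h)$, with equality for small $h$. Hence the error of (P2) lies in the convex cone $\mathcal C_\sigma$. Moreover, (P1) fails exactly when some nonzero $h\in\mathcal C_\sigma$ has $A_kh_k=0$ for all $k$.

**Flicker.** Suppose $a<b$ are consecutive jumps of one coordinate and have opposite signs. We call the frames $a,\dots,b-1$ a *pulse* of length $b-a$. The *flicker* at frame $k$ is
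$$F_k=\sum_{\text{pulses containing }k}(\text{length})^{-2},$$
where the sum runs over all coordinates. At most $\ell S$ pulses containing $k$ have length at most $\ell$. Therefore $F_k\le\pi^2S/6$.

Define $\bar u_{kj}\in[-1,1]$ for $k\le K+1$ as follows. It equals $\sigma_{kj}$ at jumps, is linear in $k$ between consecutive jumps, and is constant before the first jump. After the last jump it is constant in the anchored setting, and goes linearly to $\bar u_{K+1,j}=0$ in the open setting. It is zero if there is no jump. Then
$$\|\nabla\bar u_k\|^2=4F_k\ \ \text{(anchored)},\qquad \|\nabla\bar u_k\|^2\le4F_k+\frac{2S}{K+1-k}\ \ \text{(open)}.\tag{1}$$
Summation by parts gives
$$D_\sigma(h)=\sum_{k\le K}\langle\nabla\bar u_k,h_k\rangle+\Psi(h),\qquad \Psi(h)=\sum_{\sigma_{kj}=0}\big(|\Delta h_{kj}|-\bar u_{kj}\Delta h_{kj}\big)\ge0.\tag{2}$$

**Standard facts.** The vectors $g,g',g_1,g_2,\dots$ are independent standard Gaussian vectors. We use three facts.

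1. *Concentration.* A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $s$ with probability at most $e^{-s^2/2}$.

2. *Gordon's inequality* (the integrated form of [10, Lemma 3.1]). Let $U,V$ be nonempty sets of unit vectors, $\psi$ a bounded function on $U$, and $G$ a standard Gaussian matrix. Then
$$\mathbb E\inf_{u\in U}\Big[\sup_{v\in V}\langle u,Gv\rangle-\psi(u)\Big]\ge\mathbb E\sup_{v\in V}\langle g',v\rangle-\mathbb E\sup_{u\in U}\big[\langle g,u\rangle+\psi(u)\big].\tag{3}$$

3. *Level sets.* A scalar sequence $h$ is the integral over $a>0$ of the sum of the terms $\pm\mathbf 1_I$, where $I$ ranges over the maximal intervals of $\{k:\pm h_k>a\}$. No cancellation occurs in any $h_k$ or $\Delta h_k$. Thus an inequality that is linear and homogeneous in the quantities $h_k,|h_k|,|\Delta h_k|$ holds for all $h$ once it holds for all $\pm\mathbf 1_I$.

## 3 Theoretical Results

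We begin with a lemma that replaces each matrix by a single Gaussian vector. We use it to prove two non-asymptotic theorems, one for the worst case and one for individual sequences. We then compute the energy of the taut string and derive the sharp thresholds.

**Lemma 1** (Frame-by-Frame Replacement). *Let $s>0$ and $\tau=1+2s$.*

*(a) Fix a set $\mathcal X$ of sequences, weights $\lambda_k>0$, and $\delta\in(0,1)$. Suppose that, with probability at least $1-\eta$,*
$$\sum_k\lambda_k\langle g_k,h_k\rangle\le\big((1-\delta)\sqrt n-\tau\big)\sum_k\lambda_k\|h_k\|\tag{4}$$
*for all $\bar x\in\mathcal X$ and all $h\in\mathcal C_\sigma$. Then, with probability at least $1-\eta-Ke^{-s^2/2}$, every solution of (P2), for every $\bar x\in\mathcal X$ and all admissible noise, satisfies*
$$\sum_k\lambda_k\|x^*_k-\bar x_k\|\le\frac2\delta\sum_k\lambda_k\epsilon_k.$$

*(b) Fix $\bar x$ and $K'\le K$. Suppose that, with probability at least $1-\eta$, some nonzero $h\in\mathcal C_\sigma$ vanishes after frame $K'$ and has $\langle g_k,h_k\rangle\ge(\sqrt n+\tau)\|h_k\|$ for all $k$. Then (P1) fails with probability at least $1-\eta-K'e^{-s^2/2}$.*

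*Proof.* (a) Let $T$ be the set of pairs $(h,\theta)$ such that $h$ lies in one of the cones, $\theta\in[0,\infty)^K$, and $\sum\lambda_k\theta_k<\delta\sqrt n\sum\lambda_k\|h_k\|$. For each frame, consider a *true* and a *surrogate* constraint:
$$\sqrt n\|A_kh_k\|\le\theta_k,\qquad\qquad(\sqrt n-\tau)\|h_k\|\le\langle g_k,h_k\rangle+\theta_k.$$
Impose one of the two at each frame. We claim that switching frame $k$ from true to surrogate lowers the probability that $T$ contains a feasible point by at most $e^{-s^2/2}$.

Condition on the other frames, and let $T'\subset T$ be the set of points that satisfy their constraints. If $T'$ is empty, neither system is feasible. If $T'$ has a point with $h_k=0$, or if $\theta_k/\|h_k\|$ is unbounded on $T'$, both are feasible.

In the remaining case, let $U$ be the set of directions $h_k/\|h_k\|$ in $T'$, and let $\psi(u)$ be the supremum of $\theta_k/\|h_k\|$ over points with direction $u$. Put $X=\sup_U[\langle g_k,u\rangle+\psi(u)]$.

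- If $\mathbb EX<\sqrt n-1-s$, apply (3) with $V$ the unit sphere of $\mathbb R^n$. It shows that $\inf_U[\sqrt n\|A_ku\|-\psi(u)]$ has mean greater than $s$. So the true system is feasible with probability at most $e^{-s^2/2}$.
- Otherwise $X>\sqrt n-\tau$ with probability at least $1-e^{-s^2/2}$, and the surrogate system is then feasible.

This proves the claim. On the event (4), no point of $T$ satisfies all the surrogate constraints. Hence, with the stated probability, no point of $T$ satisfies all the true ones. The pair $h=x^*-\bar x$, $\theta_k=2\sqrt n\,\epsilon_k$ does satisfy them. It therefore lies outside $T$, which is the assertion.

(b) We switch the constraints $\langle g_k,h_k\rangle\ge(\sqrt n+\tau)\|h_k\|$ to $A_kh_k=0$, one frame $k\le K'$ at a time. Conditionally on the other frames, the remaining constraints define a convex cone $\mathcal C'$. If $\mathcal C'=\{0\}$, or if $\mathcal C'$ has a nonzero point with $h_k=0$, the switch does not affect the existence of a nonzero solution.

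Otherwise, let $V$ be the set of directions of $h_k$ for nonzero $h\in\mathcal C'$. If $\mathbb E\sup_V\langle g_k,v\rangle\le\sqrt n+1+s$, the old system has a nonzero solution with probability at most $e^{-s^2/2}$.

If not, append an independent Gaussian row to $\sqrt nA_k$ to form $G$. By (3) and concentration, $\inf_{\|u\|=1}\sup_V\langle u,Gv\rangle>0$ with probability at least $1-e^{-s^2/2}$. The convex cone $\{Gh_k:h\in\mathcal C'\}$ then lies in no half-space, so it equals $\mathbb R^{n+1}$. A preimage of $(0,\dots,0,1)$ is a nonzero solution with $A_kh_k=0$. Each switch thus costs at most $e^{-s^2/2}$. ∎

Fix a set $T$ of $S$ coordinates. The *blinking sequence* has $\bar x_k=\mathbf 1_T$ for odd $k$ and $\bar x_k=0$ for even $k$. The next theorem shows that it is essentially the worst case at every horizon.

**Theorem 2** (Recovery at Every Horizon). *Let*
$$L=\min\Big\{K,\Big\lfloor\sqrt{p/(2S)}\Big\rfloor\Big\},\qquad m=LS\log\frac{ep}{L^2S}.$$
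*The following hold in both settings.*

*(a) If $n\ge C(m+\log(K/\eta))$, then with probability at least $1-\eta$ every $\bar x\in\Sigma_S$ is recovered 4-stably.*

*(b) If $n\le cm$, then (P1) fails on the blinking sequence with probability at least $1-Ce^{-cm}$.*

*Proof.* (a) Put $t^2=16m/S$ and
$$Q_{kj}=\max_{I\ni k}\frac{\big(|\sum_{l\in I}g_{lj}|-t\big)_+}{|I|},$$
where $I$ ranges over intervals of frames. Since $\mathrm{TV}(\mathbf 1_I)\ge1$, the level-set decomposition gives
$$\sum_k\langle g_k,h_k\rangle\le t\,\mathrm{TV}(h)+\sum_k\|Q_k\|\,\|h_k\|.$$
For $h\in\mathcal C_\sigma$ we have $\mathrm{TV}(h)\le2\sum_{\sigma_{kj}\ne0}|\Delta h_{kj}|\le4\sqrt S\sum_k\|h_k\|$.

By the exponential maximal inequality, a Gaussian random walk crosses the line $i\mapsto t/2+ai$ within $K$ steps with probability at most $\min\{e^{-at},e^{-t^2/(8K)}\}$. Split $I$ at $k$, allow both signs, and take the geometric mean of these two bounds. This gives
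$$\mathbb P(Q_{kj}>a)\le4e^{-at/2-t^2/(16K)},\qquad\mathbb E\|Q_k\|^2\le32pt^{-2}e^{-t^2/(16K)}.$$
If $L=K$, the last bound is at most $m$. If $L<K$, then $p\le8L^2S$ and it is at most $16m$.

The function $\|Q_k\|$ is 1-Lipschitz. Hence, with probability at least $1-Ke^{-s^2/2}$, every $h$ in any of the cones satisfies
$$\sum_k\langle g_k,h_k\rangle\le(20\sqrt m+s)\sum_k\|h_k\|.$$
Apply Lemma 1(a) with $\lambda_k=1$, $\delta=1/2$ and $s^2=2\log(2K/\eta)$.

(b) Let $q=L^2S\le p/2$ and $\xi=L^{-1/2}\sum_{k\le L}g_k$. Among the coordinates outside $T$, take the $q$ with largest $|\xi_j|$. Let $z$ equal $\operatorname{sgn}\xi$ on these and zero elsewhere. Set
$$h_k=z+(-1)^k\,2L\,\mathbf 1_T\quad(k\le L),\qquad h_k=0\quad(k>L).$$
The coordinates in $T$ contribute at most $-2q$ to $D_\sigma(h)$, and the others contribute at most $2q$. So $h\in\mathcal C_\sigma$. Also $\|h_k\|^2=5q$ for $k\le L$.

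The variable $\langle\xi,z\rangle$ is $\sqrt q$-Lipschitz. Its mean is at least $c_1q\sqrt{\log(ep/q)}$, as one sees by taking the maximum in each of $q$ disjoint groups of $\lfloor p/(2q)\rfloor$ coordinates. Given $\xi$ outside $T$, the difference $\langle g_k,h_k\rangle-\langle\xi,z\rangle/\sqrt L$ is a centered Gaussian of variance at most $5q$. Thus, with probability at least $1-(L+1)e^{-s^2/2}$,
$$\langle g_k,h_k\rangle\ge\big(c_1\sqrt{m/5}-2s\big)\|h_k\|\quad\text{for all }k.$$
Take $s$ to be a small multiple of $\sqrt m$, note that $L\le m$, and apply Lemma 1(b). ∎

For $K=1$, the quantity $m$ is the classical $S\log(ep/S)$. It grows almost linearly in $K$, and has order $\sqrt{pS}$ once $K\ge\sqrt{p/S}$. We next show that this cost arises only in the presence of flicker.

**Theorem 3** (Recovery of Sequences with Little Flicker). *Fix $\bar x\in\Sigma_S$, and let $F=\max_kF_k$ and $\Lambda=\log(ep/S)$. If*
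$$n\ge C\big(\sqrt{pF}+S\Lambda^2+\log(K/\eta)\big),$$
*then (P1) recovers $\bar x$ with probability at least $1-\eta$. In the anchored setting, $\Lambda^2$ can be replaced by $\Lambda$, and the recovery is 4-stable.*

*Proof.* Consider the open setting first. Put
$$t^2=\min\{p/S,\sqrt{p/F}\},\qquad\kappa=\frac1{576\Lambda^2},\qquad\lambda_k^2=\frac1{t^2}+\frac\kappa{K+1-k}.$$
Let $d_{kj}$ be the least $d\ge1$ such that coordinate $j$ has a jump in $[k-d+1,k+d]$, or $\infty$ if there is none.

Suppose $I=[a,b]$ contains $k$ and $|I|\le d_{kj}/4$. Then coordinate $j$ has no jump in $[a,b+1]$, and $\bar u_{\cdot j}$ has slope at most $2/d_{kj}$ in absolute value there. By (2), $\Psi(\pm\mathbf 1_I)\ge1-\frac12$ in that coordinate. Write $G_I=\sum_{l\in I}\lambda_lg_{lj}$, and define
$$Q_{kj}=\max_{I\ni k}\frac{\big(|G_I|-\frac12\mathbf 1\{|I|\le d_{kj}/4\}\big)_+}{|I|}.$$
The level-set decomposition and (2) give, for $h\in\mathcal C_\sigma$,
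$$\sum_k\lambda_k\langle g_k,h_k\rangle\le\Psi(h)+\sum_k\|Q_k\|\|h_k\|\le\sum_k\big(\|\nabla\bar u_k\|+\|Q_k\|\big)\|h_k\|.\tag{5}$$
By (1), $\|\nabla\bar u_k\|^2\le C\lambda_k^2(\sqrt{pF}+S\Lambda^2)$. It remains to bound $Q_k$.

For $\ell=1,2,4,\dots$, let $M_\ell=\max\{|G_I|:I\ni k,\ |I|<2\ell\}$ and $\nu_\ell=\sum_{|l-k|<2\ell}\lambda_l^2$. The maximal inequality gives $\mathbb P(M_\ell>x)\le4e^{-x^2/(8\nu_\ell)}$. Moreover,
$$\nu_\ell\le4\ell/t^2+\kappa\log(4e\ell),\qquad\nu_\ell\le C\lambda_k^2\,\ell\log(e\ell).\tag{6}$$
For the second bound, if $4\ell\le K+1-k$ then each term of $\nu_\ell$ is at most $2\lambda_k^2$. Otherwise $\kappa\le4\ell\lambda_k^2$, and we use the first bound. With $\Phi(x)=xe^{-1/(32x)}$, it follows that
$$\mathbb EQ_{kj}^2\le32\sum_\ell\ell^{-2}\Phi(\nu_\ell)+32\sum_{\ell>d_{kj}/8}\ell^{-2}\nu_\ell.\tag{7}$$

For the first sum, use $\Phi(\nu_\ell)\le\Phi(8\ell/t^2)+\Phi(2\kappa\log(4e\ell))$. Since $\Phi(x)\le C\min\{x,x^3\}$, the first term contributes at most $Ct^{-4}$. The second term is at most $e^{-2\Lambda}$ when $\ell\le e^{2\Lambda}$, and is always at most $C\ell$. It therefore contributes at most $Ce^{-2\Lambda}\le Ct^{-4}$.

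The second sum in (7) is at most $C\lambda_k^2\log(ed_{kj})/d_{kj}$. At most $2dS$ coordinates have $d_{kj}\le d$. Summing over $j$ gives
$$\mathbb E\|Q_k\|^2\le C\lambda_k^2\big(p/t^2+S\Lambda^2\big)\le C\lambda_k^2\big(\sqrt{pF}+S\Lambda^2\big).$$
By (6), $\|Q_k\|$ is $C\lambda_k$-Lipschitz. Concentration, (5) and Lemma 1(a) with $\delta=1/2$ complete the proof.

In the anchored setting, take $\kappa=0$. The weights are then constant and $\nu_\ell\le4\ell\lambda_k^2$, which removes one logarithm. ∎

To obtain sharp constants, we replace the interval maxima by an exact optimizer. Let $\xi\in\mathbb R^N$ be standard Gaussian, indexed by the cycle $\mathbb Z_N$, and let
$$v=\arg\max_h\Big\{\langle\xi,h\rangle-\tfrac12\|h\|^2-t\sum_{i\in\mathbb Z_N}|\Delta h_i|\Big\}.\tag{8}$$
This is the slope of the taut string. The map $\xi\mapsto v$ is a proximal map, hence 1-Lipschitz. It is also odd and commutes with rotations of the cycle. The optimality conditions give
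$$\xi=v+\nabla u\ \text{ for some }u\text{ with }\|u\|_\infty\le t,\qquad\langle\xi,v\rangle=\|v\|^2+t\sum_i|\Delta v_i|.\tag{9}$$
In particular, the maximum in (8) equals $\frac12\|v\|^2$.

The next lemma is a discrete counterpart of the energy formula in [16]. Its proof uses the level-set reduction of [17] and, as in [16], a truncated variation.

**Lemma 4** (Energy of the Taut String). *Let $c_*=\pi^2/24$. There is a function $N_0(t)$ such that, as $t\to\infty$ with $N\ge N_0(t)$,*
$$t^2\,\mathbb Ev_1^2\to c_*,\qquad t^3\,\mathbb E|\Delta v_1|\to c_*,\qquad t^2\,\mathbb E\xi_1v_1\to2c_*.$$

*Proof.* For $a>0$, let
$$R_a(\xi)=\max_{E\subset\mathbb Z_N}\Big\{\sum_{i\in E}(\xi_i-a)-t\sum_i|\Delta(\mathbf 1_E)_i|\Big\}.$$
Decomposing $v$ into level sets in (8) gives $\frac12\|v\|^2\le\int_0^\infty(R_a(\xi)+R_a(-\xi))\,da$. By (9), $R_a(\pm\xi)\le\sum_i(\pm v_i-a)_+$, so equality holds.

Let $O_i$ be the maximum of $\sum_I\big(\sum_{l\in I}(\xi_l-a)-2t\big)$ over families of disjoint intervals in $\{1,\dots,i\}$. Then $O_N\le R_a(\xi)\le O_N+2t$. By superadditivity, $\rho(a)=\lim_N\mathbb EO_N/N$ exists. Since $0\le\mathbb ER_a/N\le\mathbb E(\xi_1-a)_+$, dominated convergence gives
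$$\lim_{N\to\infty}\mathbb Ev_1^2=4\int_0^\infty\rho(a)\,da.\tag{10}$$

**A reflected walk.** Let $Y_i=\max_{0\le l\le i}\big[O_l+\sum_{l<r\le i}(\xi_r-a)\big]-O_i$, and put
$$Y_i'=Y_{i-1}+\xi_i-a,\qquad P_i=(Y_i'-2t)_+,\qquad M_i=(-Y_i')_+.$$
An optimal family either has an interval ending at $i$ or does not. This gives $O_i=O_{i-1}+P_i$ and $Y_i=Y_i'-P_i+M_i\in[0,2t]$.

Note that $\mathbb Ee^{2aY_i'}=\mathbb Ee^{2aY_{i-1}}$. Telescoping $\mathbb EY_i$ and $\mathbb Ee^{2aY_i}$ over $i\le N$ yields
$$\sum_i\mathbb EM_i=\sum_i\mathbb EP_i+Na+O(1),$$
$$e^{4at}\sum_i\mathbb E(e^{2aP_i}-1)=\sum_i\mathbb E(1-e^{-2aM_i})+O(1),$$
with errors bounded in $N$. From $e^x-1\ge x\ge1-e^{-x}$ we obtain $e^{4at}\rho\le\rho+a$.

For the reverse bound, let $a\le1$. Given $Y_{i-1}$, each of $P_i$ and $M_i$ is distributed as $Z=(\xi_1-r)_+$ for some $r\ge-1$. The ratio $\mathbb EZ^2e^{2Z}/\mathbb EZ$ is the mean of $xe^{2x}$ under the density proportional to $xe^{-rx-x^2/2}$ on $x>0$. It decreases in $r$, so it is bounded by an absolute constant. Taylor's theorem now gives
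$$(1+Ca)e^{4at}\rho\ge(1-Ca)(\rho+a).$$
Thus $t\rho(b/t)$ is bounded by $b/(e^{4b}-1)$ and converges to it as $t\to\infty$. By (10),
$$t^2\lim_{N\to\infty}\mathbb Ev_1^2\ \longrightarrow\ 4\int_0^\infty\frac{b\,db}{e^{4b}-1}=\frac{\pi^2}{24}.$$

**The other two limits.** Write $\mathcal E(t)=\mathbb Ev_1^2$. Using $v$ as a competitor in (8) at the parameters $(1\pm\theta)t$ gives
$$\frac{\mathcal E(t)-\mathcal E((1+\theta)t)}{2\theta t}\le\mathbb E|\Delta v_1|\le\frac{\mathcal E((1-\theta)t)-\mathcal E(t)}{2\theta t}.$$
Letting $N\to\infty$, then $t\to\infty$, then $\theta\to0$ proves the second limit for a sufficiently fast-growing $N_0$. The third follows from (9). ∎

We now consider a sequence of problems in which
$$p/S\to\infty,\qquad K\big/\sqrt{p/S}\to\infty,\qquad\log K=o\big(\sqrt{pS}\big).\tag{11}$$
The sparsity $S$ may stay bounded. "With high probability" means with probability tending to one.

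We say that $\bar x$ has *flicker density* $\varphi>0$ if the following holds for every $\gamma>0$ and every sufficiently large fixed $B$. Eventually along the sequence of problems, the average of $F_k$ over any $B$ consecutive frames lies between $(1-\gamma)\varphi S$ and $(1+\gamma)\varphi S$. The blinking sequence has $\varphi=1$.

**Theorem 5** (Sharp Threshold for Exact and Stable Recovery). *Assume (11) in the anchored setting, fix $\alpha\in(0,1)$, and let*
$$n_*(\varphi)=\pi\sqrt{2\varphi pS/3}.$$
*Each of the following holds with high probability.*

*(a) If $n\ge(1+\alpha)n_*(1)$, then all $\bar x\in\Sigma_S$ are simultaneously recovered $(16/\alpha)$-stably.*

*(b) If a given $\bar x\in\Sigma_S$ has flicker density $\varphi$ and $n\ge(1+\alpha)n_*(\varphi)$, then $\bar x$ is recovered $\Gamma$-stably, with $\Gamma$ depending only on $\alpha$ and $\varphi$.*

*(c) If a given $\bar x\in\Sigma_S$ has flicker density $\varphi$ and $n\le(1-\alpha)n_*(\varphi)$, then (P1) fails on $\bar x$.*

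*Proof.* In part (a), put $\varphi=1$. Write $n_*=n_*(\varphi)$, and define $t$ by
$$4\varphi St^2=c_*p/t^2=n_*/2.\tag{12}$$
The two equations are consistent because $n_*^2=16c_*\varphi pS$. By (11), $t\to\infty$ and $K/t^2\to\infty$. We can also choose $s=o(\sqrt{n_*})$ with $Ke^{-s^2/2}\to0$.

Fix a small $\gamma>0$, then a large integer $H$, and put $B=H^2$. Constants in $O(\cdot)$ may depend on $\gamma,H,\varphi$. All estimates below hold with high probability, uniformly over frames.

**Weights and blocks.** Divide time into blocks of $B$ frames. In (a), let $\lambda_k=1$. In (b) and (c), let
$$\mu_k=\tfrac12\Big(1+\frac{F_k}{\varphi S}\Big)\quad(k\le K),\qquad\mu_k=\mu_{k-B}\quad(k>K),$$
and let $\lambda_k^2$ be $\mu_k$ divided by its average over the block containing $k$. That average lies in $[1-\gamma,1+\gamma]$. In all cases, $1/2\le\lambda_k\le C(1+\varphi^{-1/2})$, and $\lambda_k^2$ sums to $B$ on each block.

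The vectors $\xi_b=B^{-1/2}\sum_{k\in b}\lambda_kg_k$, indexed by blocks $b$, are independent and standard Gaussian. Take $N\ge N_0(t/\sqrt B)$ blocks, with $NB>K$. Apply (8) in each coordinate, with parameter $t/\sqrt B$. This gives
$$\xi_b=V_b+U_b-U_{b+1},\qquad\|U_b\|_\infty\le t/\sqrt B.$$
Put $w_b=V_b/\sqrt B$. By Lemma 4, (12) and concentration, every block meeting $[1,K+1]$ satisfies
$$\|w_b\|^2\le(1+o(1))\,n_*/2.\tag{13}$$

**A dual sequence that ignores the signal.** Let $\omega_k\in[0,2]$ be any numbers with average one on each block. Define $\tilde u_k=\sqrt BU_b$ at the first frame of block $b$, and $\nabla\tilde u_k=\lambda_kg_k-\omega_kw_b$ for $k\in b$. This is consistent, since these differences sum to $\sqrt B(U_b-U_{b+1})$.

Clip each entry of $\tilde u$ to $[-t',t']$, where $t'=t+\sqrt t$, and call the result $u^0$. For $k\in b$,
$$|\tilde u_{kj}-u^0_{kj}|\le Z_{bj}:=\Big(\sum_{l\in b}\lambda_l|g_{lj}|+B|w_{bj}|-\sqrt t\Big)_+ .$$
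The variable $\sum_l\lambda_l|g_{lj}|+B|w_{bj}|$ has mean $O(1)$ and is $O(1)$-Lipschitz. So $\mathbb EZ_{bj}^2$ is exponentially small in $t$. Since $p=O(n_*t^2)$, concentration gives $\|Z_b\|=o(\sqrt{n_*})$. Hence, for all choices of $\omega$ simultaneously,
$$\lambda_kg_k=\nabla u^0_k+r^0_k,\qquad\|r_k^0\|\le\omega_k\sqrt{n_*/2}+o(\sqrt{n_*}).\tag{14}$$

**Matching the signs of the jumps.** Take any $\bar x\in\Sigma_S$. Let $\chi_{kj}$ be $1$ when $k$ is within distance $H$ of a jump of coordinate $j$. Let it be $0$ when that distance is at least $2H$, and linear in the distance in between. With entrywise products, define
$$u=(1-\chi)u^0+\chi\,t'\bar u.$$
Then $|u_{kj}|\le t'$, and $u_{kj}=t'\sigma_{kj}$ at every jump. So for $h\in\mathcal C_\sigma$,
$$\sum_k\langle\nabla u_k,h_k\rangle=\sum_k\langle u_k,\Delta h_k\rangle\le t'D_\sigma(h)\le0.$$
The residual is
$$\lambda_kg_k-\nabla u_k=(1-\chi_k)r^0_k-\chi_kt'\nabla\bar u_k+\chi_k\lambda_kg_k-(\nabla\chi_k)(t'\bar u_{k+1}-u^0_{k+1}).$$
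The last three terms are supported on a set of at most $4HS$ coordinates.

Call a pulse *short* if its length is at most $H$, and let $S\beta_k$ be the contribution of short pulses to $F_k$. We bound the residual in three parts.

- On coordinates where $k$ lies in a short pulse, the first term vanishes. The second has squared norm $4t'^2S\beta_k=(1+o(1))\,n_*\beta_k/(2\varphi)$ on those coordinates.
- The rest of the second term, and the fourth term, have entries at most $2t'/H$ in absolute value. Their combined norm is at most $8t'\sqrt{S/H}$. This is at most $\frac\gamma2\sqrt{n_*}$ for large $H$.
- The $4HS$ largest entries of $g_k$ have norm $O(\sqrt{S\log(ep/S)})+s$. So the third term has norm $o(\sqrt{n_*})$.

The random events used so far do not involve the jumps of $\bar x$ or the choice of $\omega$. Together with (14), we obtain, for all $\bar x\in\Sigma_S$, all $\omega$ and all $h\in\mathcal C_\sigma$,
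$$\sum_k\lambda_k\langle g_k,h_k\rangle\le\sqrt{n_*}\sum_k\bigg(\sqrt{\frac{\omega_k^2+\beta_k/\varphi}{2}}+\gamma\bigg)\|h_k\|.\tag{15}$$

**Part (b).** Take $\omega_k=1$. The bracket in (15) is at most $\sqrt{\mu_k}+\gamma\le(1+C\gamma)\lambda_k$. Since $\sqrt{n_*}\le(1-\alpha/4)\sqrt n$, Lemma 1(a) applies with $\delta=\alpha/8$ when $\gamma$ is small. The bounds on $\lambda_k$ give the stated form of stability.

**Part (a).** The weights $\lambda_k$ may not depend on the signal here, so we adapt $\omega$ instead. Let $S\zeta_k$ be the sum of the reciprocal lengths of the short pulses containing $k$. Put $\beta_k=\zeta_k=0$ for $k>K$.

At most $S$ of these pulses have length one, and $1/\ell\ge2/\ell^2$ for $\ell\ge2$. Hence $\zeta_k\ge\max\{\beta_k,2\beta_k-1\}$. For $0\le\beta\le7/4$,
$$\sqrt{2-\beta}\ge1+\tfrac25\big(1-\max\{\beta,2\beta-1\}\big).$$
By concavity, it suffices to check this at $\beta=0,1,7/4$. As $\beta_k\le\pi^2/6<7/4$, we get $\sqrt{2-\beta_k}\ge1+\frac25(1-\zeta_k)$.

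At most $(B+H)S$ short pulses meet a block, and each contributes at most $1/S$ to the sum of $\zeta_k$ over that block. So the block average of $\sqrt{2-\beta_k}$ is at least $1-1/H$. Let $\omega_k$ be $\sqrt{2-\beta_k}$ divided by this average. Then $\omega_k\le2$ and
$$\omega_k^2+\beta_k\le2(1-1/H)^{-2}.$$
The bracket in (15) is therefore at most $1+2\gamma$ for large $H$, for every signal. Apply Lemma 1(a) with $\delta=\alpha/8$.

**Part (c): a descent direction.** Let $K'$ be the largest multiple of $B$ not exceeding $\min\{K,t^3\}$. Then $K'/t^2\to\infty$. For $k\le K'$ in block $b$, put
$$z_k=-(1+3\gamma)\,t\,\nabla\bar u_k,\qquad h_k=w_b+z_k,$$
and let $z_k=h_k=0$ for $k>K'$. The part $z$ flattens the pulses, while the dense part $w$ supplies correlation with $g$. Note that $\|z_k\|=O(\sqrt{n_*})$.

Each coordinate of $z$ changes only at its jumps and at time $K'+1$. Thus $\Psi(z)\le2\|z_{K'}\|_1=O(\sqrt{pn_*})=O(n_*t)$. By (1), (2) and (12),
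$$D_\sigma(z)\le-4(1+3\gamma)\,t\sum_{k\le K'}F_k+O(n_*t)\le-(1+\gamma-o(1))\frac{n_*K'}{2t}.$$

By (13), the two end terms of $\mathrm{TV}(h-z)$ are $O(\sqrt{pn_*})=o(n_*K'/t)$. The other terms form the sum $\sum_b\|w_b-w_{b-1}\|_1$. By Lemma 4, its mean is
$$(1+o(1))\,\frac{K'c_*p}{t^3}=(1+o(1))\,\frac{n_*K'}{2t}.$$
Its Lipschitz constant is at most $2\sqrt{pK'}$, which is $O(t/\sqrt{K'})=o(1)$ times the mean. Therefore $D_\sigma(h)\le D_\sigma(z)+\mathrm{TV}(h-z)<0$. In particular, $h$ is a nonzero element of $\mathcal C_\sigma$.

**Part (c): correlation in every frame.** The variable $\langle w_b,z_k\rangle$ is centered and $O(\sqrt{n_*})$-Lipschitz, so it is $o(n_*)$. By (1), (12) and (13),
$$\|h_k\|^2\le(1+3\gamma)^2n_*\mu_k+o(n_*)\le(1+C\gamma)\lambda_k^2n_*.\tag{16}$$
Next,
$$\langle g_k,h_k\rangle=\frac{\lambda_k}B\langle\xi_b,V_b\rangle+\Big\langle g_k-\frac{\lambda_k}{\sqrt B}\xi_b,\ w_b\Big\rangle+\langle g_k,z_k\rangle.$$
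The vector $g_k-\lambda_k\xi_b/\sqrt B$ is independent of all the $\xi$'s. So the middle term is conditionally a centered Gaussian of variance $O(n_*)$. The last term is also a centered Gaussian of variance $O(n_*)$. Both are $o(n_*)$.

By Lemma 4, $\langle\xi_b,V_b\rangle/B$ has mean $(1+o(1))n_*$. The inner product is a sum of $p$ independent copies of $X=\xi_{bj}V_{bj}$. Both factors are centered and 1-Lipschitz, so each of their moments is bounded. Hölder's inequality gives
$$\mathbb EX^2+\mathbb EX^4\le C(\mathbb EV_{bj}^2)^{7/8}=O(t^{-7/4}).$$
The fourth central moment of the sum is therefore $O(p^2t^{-7/2})=O(n_*^2t^{1/2})$. A deviation of $\gamma n_*$ has probability $O(t^{1/2}/n_*^2)=O(t^{-7/2})$.

There are at most $t^3$ blocks, so $\langle g_k,h_k\rangle\ge(1-2\gamma)\lambda_kn_*$ for all $k\le K'$. With (16), and for small $\gamma$,
$$\langle g_k,h_k\rangle\ge(1-C\gamma)\sqrt{n_*}\,\|h_k\|\ge(\sqrt n+\tau)\|h_k\|.$$
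Lemma 1(b) completes the proof. ∎

We add three comments. First, the closing frame costs $p/K=o(\sqrt{pS})$ measurements per frame on average, so it does not change the leading term of the budget.

Second, part (c) also holds in the open setting. A failure of the anchored problem on $K-1$ frames is a failure of the open problem on $K$ frames.

Third, the noiseless obstruction comes from the program, since the data determine the sequence. Decoding one increment at a time is exact whenever each $A_k$ has a suitable restricted isometry constant, which takes $O(S\log(ep/S)+\log K)$ rows. The equivalence between (P1) and sequential decoding, observed in [1] for nested matrices, thus fails by a polynomial factor for independent ones.

## 4 Examples

The following are consequences of the theorems; no simulations are reported.

### 4.1 Periodic flicker

Every frame of the blinking sequence is $S$-sparse. Conventional CS, applied to each frame separately, recovers it from $O(S\log(ep/S)+\log K)$ measurements per frame. Under (11), the anchored joint program needs $(2.565\ldots+o(1))\sqrt{pS}$.

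More generally, fix $\ell$, take $\ell$ disjoint groups of $S$ coordinates, and toggle one group per frame in rotation. All pulses have length $\ell$, so $\varphi=1/\ell$ and the anchored threshold is $\pi\sqrt{2pS/(3\ell)}$. All these sequences have exactly $S$ changes per frame. The sparsity levels alone therefore do not determine the recovery threshold.

### 4.2 Nonnegative increments

In the synthetic experiments of [1], every nonzero increment equals $+1$. Such sequences have no pulses. For a common sparsity level, Theorem 3 shows that $O(S\log^2(ep/S)+\log K)$ measurements per frame suffice. Experiments on this ensemble would not reveal the square-root threshold, even over long horizons.

### 4.3 A repeated matrix

Suppose, in the open setting, that $A_k=A$ for all $k$ and $n<p$. Take a unit vector $z\in\ker A$. Build $\bar x$ by adding one coordinate of $z$ per frame, cyclically. The increments are 1-sparse and $\|A\bar x_k\|\le\|A\|_{\rm op}$, while $\|\bar x_k\|\ge\lfloor k/p\rfloor$.

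With $\epsilon_k=\|A\|_{\rm op}$, the zero data are consistent with both $\bar x$ and the zero sequence. So no decoder has a stability constant independent of $K$. The bounds in Theorems 2 and 5 require matrices that change.

## 5 Discussion

With independent Gaussian matrices, differential $\ell_1$-minimization is stable uniformly in the horizon. In the worst case it needs order $\sqrt{pS}$ measurements per frame. Quickly reversed changes cause this cost, and for long anchored sequences their density determines the threshold exactly.

Some questions remain open. Without a closing frame, we have the order of the threshold and the lower bound $\pi\sqrt{2pS/3}$, but not the exact constant. We have not shown that the second logarithm in Theorem 3 is necessary. Our proofs also rely on Gaussian measurements, and do not cover the Fourier sampling used in MRI.
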